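# How many stages does sufficient variable screening need? A cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sufficient variable screening follows a marginal filter with a stage that measures the dependence between the remaining features and the selected ones. We determine how much can be gained by repeating this stage and by changing the dependence measure. The setting is a Gaussian linear model, observed up to monotone transformations, with $p$ features whose correlation matrix has smallest eigenvalue at least $\lambda\le1/2$. At most $s\ge2$ coefficients are nonzero, and their magnitudes lie in $[b,\rho b]$, where $s\rho b\le1$. Suppose that each stage selects $d\ge C(\lambda b)^{-6}$ features, that $p\ge d^4$, and that all dependence measures are known at the population level. We prove that the optimal number of stages is, up to absolute constants,

$$
\min\Big\{\frac s\lambda,\ sL,\ \Big(\frac{sL^2(1+\log\rho)^2}{\lambda}\Big)^{1/3}\Big\},\qquad L=\frac{\log p}{\log d}.
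$$

If each stage may instead examine arbitrary pairs of features, with a budget between $Cp(\lambda b)^{-2}$ and $p^2/(8s^3)$, the same formula holds with $L=1$. The lower bounds apply to every dependence measure and every ensemble of measures. The upper bounds are attained by a filter based on Kendall's tau, which has the sure screening property when $n\ge C\lambda^{-8}b^{-6}\log p$.

**MSC2020 subject classifications:** Primary 62J05, 62H20; secondary 68Q17.

**Keywords and phrases:** Feature screening, sufficient variable screening, adaptivity, lower bounds.

**Contents:** 1 Introduction. 2 Multi-stage screening. 3 Reweighted residual filter. 4 Theory. 5 Examples. 6 Discussions. Appendix. References.

## 1. Introduction

When the number of features $p$ far exceeds the sample size $n$, an analysis often begins by discarding most features while trying to keep the active ones. Marginal filters, from Pearson correlation [6] to the fused Kolmogorov filter [13], are not designed to find an active feature that is independent of the response. Iterative, conditional and sufficient screening [6, 16, 3, 19] look for such features through their relation to those already selected.

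Yang, Wu and Yin [18] develop a form of sufficient variable screening (SVS) that needs only an index of dependence between two univariate variables. Its first stage is marginal. Its second stage adds the features most dependent on those selected in the first. They supply a new index, the log odds ratio statistic, and an ensemble of indices. One could try to improve this framework with better indices or with more stages, and it is natural to ask how far either can go.

The guarantees for iterative screening that we know of require a number of stages at least linear in the number $s$ of active features. Improving on [16], Zhang, Jiang and Lan [20] obtain order $\operatorname{Var}(Y)/\min_{\beta_j\neq0}\beta_j^2$ iterations under two-sided eigenvalue bounds. For orthogonal matching pursuit, [21] obtains order $s/\lambda$ times the logarithm of a condition number, where $\lambda$ is a lower eigenvalue bound. Hard thresholding [9] and adaptive sampling [15] can use fewer rounds, but their guarantees depend on restricted condition numbers, and [15] guarantees only a fraction of the explained variance. Upper eigenvalue bounds are restrictive here, since SVS is intended for strongly correlated features, such as the equicorrelated design in Example 4 of [18].

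In this paper, we find the optimal number of stages, up to absolute constants, for Gaussian linear models with no upper eigenvalue bound. The optimum is over all procedures that see population laws and compare every feature with the selected ones, provided that each stage may select polynomially many features (Theorem 1). For equal coefficient magnitudes, fixed $\lambda$ and $p$ a fixed large power of the stage width, the answer is $s^{1/3}$. No dependence measure makes a bounded number of stages enough, yet far fewer than $s$ stages suffice. In higher dimensions there is an extra factor $(\log p/\log d)^{2/3}$, where $d$ is the stage width, until the count reaches that of greedy selection. Allowing the procedure to choose which pairs to compare removes this factor at no greater cost per stage (Theorem 2).

Several ingredients are borrowed. Our filter uses the reweighting scheme of Clarkson [4], with a large multiplier as in [1], and the usual progress inequality for greedy approximation [5]. These account for the first two terms of our formula. The new points are the cube-root term, which comes from combining the two, and a lower bound that matches the whole formula. That bound joins a chain in the style of [14] to hidden layers in the style of [2].

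The closest results on the exponent concern matrix games. Karmarkar, O'Carroll and Sidford [10] solve such games to accuracy $\epsilon$ with $\widetilde O(\epsilon^{-2/3})$ matrix-vector products. Kornowski and Shamir [11] give a nearly matching lower bound, also by a chain; see [17] for randomized algorithms. Putting $\epsilon^2=\lambda/s$ gives our exponent. Their oracle returns one dense product per round, whereas a screening stage returns many columns of a correlation matrix. Their bounds also leave open factors polylogarithmic in the dimension, which can be powers of $n$ in our setting.

Section 2 defines the procedures and the hard model, and Section 3 describes the filter. The results are stated in Section 4 and illustrated in Section 5. Section 6 discusses their limits. All proofs are in the appendix.

## 2. Multi-stage screening

### 2.1. Framework

We use the semiparametric model of Example 1 in [18]. After strictly increasing transformations of the coordinates, which we suppress in the notation, $(\mathbf X,Y)$ is jointly normal with standard normal marginals. Thus

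$$
Y=\boldsymbol\beta^{\mathsf T}\mathbf X+\varepsilon,\qquad \mathbf X\sim N(\mathbf 0,\boldsymbol\Sigma),\qquad \varepsilon\perp\!\!\!\perp\mathbf X. \tag{2.1}
$$

The active set is $\mathcal A=\{j:\beta_j\ne0\}$. For nonsingular $\boldsymbol\Sigma$, a set $\mathcal S$ satisfies $Y\perp\!\!\!\perp\mathbf X_{\mathcal S^c}\mid\mathbf X_{\mathcal S}$ exactly when $\mathcal A\subset\mathcal S$.

To cover all dependence measures at once, we give the procedure the laws from which they are computed. Its choices may be randomized and may depend in any way on what it has learned.

**Anchored procedures of width $d$.** In stage $t=1,\dots,R$, the procedure learns the joint law of $(Y,\mathbf X_{\mathcal C_1\cup\dots\cup\mathcal C_{t-1}},X_j)$ for every $j$. It then names a set $\mathcal C_t$ of at most $d$ features, called *anchors*. At the end it reports a subset of $\mathcal C_1\cup\dots\cup\mathcal C_R$.

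**Pairwise procedures of budget $N$.** In stage 1, the procedure learns the law of $(Y,X_j)$ for every $j$. In each stage $t=2,\dots,R$, it chooses at most $N$ pairs $\{j,j'\}$ and learns the law of $(Y,X_j,X_{j'})$ for each. At the end it reports at most $p/3$ features.

The population versions of SVS-I, SVS-II, ESVS-I and ESVS-II in [18] are anchored procedures with $R=2$, whatever indices they use. The population versions of iterative sure independence screening and forward regression are also anchored. An anchored stage examines at most $pd$ new pairs of features.

### 2.2. A chain model

Fix integers $M\ge1$, $m\ge2$, $\ell\ge1$ and numbers $b>0$, $\rho\ge1$. Put $q=\rho^{-1/M}$ and $J=1+\log\rho$. For $i=1,\dots,M$, take nested sets of features

$$
B_{i,1}\supset B_{i,2}\supset\dots\supset B_{i,\ell}=\mathcal A_i,\qquad|\mathcal A_i|=m,
$$

with $B_{1,1},\dots,B_{M,1}$ disjoint. Let $\xi_1,\dots,\xi_M$, the $\zeta_{i,h}$ and $Z_1,\dots,Z_p$ be independent standard normal variables, and set $\xi_{M+1}=0$. Define

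$$
X_j=\begin{cases}
\frac12(\xi_i-q\xi_{i+1})+\sigma_i(Z_j-\bar Z_i),& j\in\mathcal A_i,\\[2pt]
\frac12(\xi_i+\zeta_{i,h})+Z_j/\sqrt2,& j\in B_{i,h}\setminus B_{i,h+1},\ h<\ell,\\[2pt]
Z_j,&\text{otherwise}.
\end{cases}\tag{2.2}
$$

Here $\bar Z_i$ is the average of the $Z_j$ over $\mathcal A_i$, and $\sigma_i>0$ makes the variance one. Set $\beta_j=bq^{i-M}$ on $\mathcal A_i$ and $\beta_j=0$ elsewhere. The sum telescopes:

$$
\boldsymbol\beta^{\mathsf T}\mathbf X=\tfrac12mbq^{1-M}\xi_1. \tag{2.3}
$$

Only the block $B_{1,1}$ is marginally related to $Y$. Among the earlier blocks, only the features of $\mathcal A_i$ are related to block $i+1$. Within a block, $\mathcal A_i$ is hidden behind $\ell-1$ layers of inactive features.

**Proposition 1.** *If $mb\rho\le1$, the noise variance can be chosen so that the chain model has the form (2.1). It satisfies $b\le\beta_j\le\rho b$ on $\mathcal A$, and*

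$$
\lambda_{\min}(\boldsymbol\Sigma)\ge\min\Big\{\frac12,\frac{m}{4\ell G^2}\Big\},\qquad
G:=\sum_{h=0}^{M-1}q^h\le\min\big\{M,\ 3\max(1,M/J)\big\}.
$$

The model is designed to cost $M\ell$ stages. For $\rho=1$ and $s=Mm$, the eigenvalue bound allows $M^3\ell$ to be of order $s/\lambda$. This is the source of the cube root.

## 3. Reweighted residual filter

### 3.1. Motivation

Let $\Pi_{\mathcal S}$ be the $L^2$ projection onto the span of $\mathbf X_{\mathcal S}$, and let

$$
r_j(\mathcal S)=\operatorname{Cov}(X_j,Y-\Pi_{\mathcal S}Y)
$$

be the residual covariance of feature $j$. Call a feature *flagged* when its residual covariance is not negligible.

If only a few active features are flagged, some residual covariance must be large, and a greedy step makes substantial progress. If many are flagged, the greedy step may achieve little. However, suitable random sampling ensures that no feature is flagged in many rounds, so this second situation cannot persist. The filter below takes both kinds of step in each round.

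### 3.2. Proposed methodology

Let $\boldsymbol\Gamma$ be the correlation matrix of $(\mathbf X,Y)$ in (2.1). As in [12], estimate each off-diagonal entry by $\sin(\pi\hat\tau/2)$, where $\hat\tau$ is Kendall's tau of the two observed variables. This gives a matrix $\widehat{\boldsymbol\Gamma}$ with unit diagonal, whose entries are computed only when needed. Put

$$
\hat r_j(\mathcal S)=\widehat\Gamma_{jY}-\widehat{\boldsymbol\Gamma}_{j\mathcal S}\widehat{\boldsymbol\Gamma}_{\mathcal S\mathcal S}^{-1}\widehat{\boldsymbol\Gamma}_{\mathcal SY}.
$$

This vanishes for $j\in\mathcal S$. The filter has a threshold $\eta$ and a pool size $D$, and it halts if it meets a singular matrix.

**Reweighted Residual Filter (RRF):** Start with $\mathcal S=\emptyset$ and weights $w_1=\dots=w_p=1$. In round $t=1,2,\dots$:

1. Compute the flagged set $\mathcal V_t=\{j:|\hat r_j(\mathcal S)|>\eta\}$. If it is empty, stop and report $\mathcal S$. Otherwise let $j_t$ maximize $|\hat r_j(\mathcal S)|$.
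2. If $t\ge2$, multiply $w_j$ by $D^{1/6}$ for each $j\in\mathcal V_t$.
3. Draw a pool $\mathcal P_t$ of $D$ features independently, with probabilities proportional to the weights.
4. Add $j_t$ to $\mathcal S$. Then, while some $j\in\mathcal P_t$ has $|\hat r_j(\mathcal S)|>\eta$, add one such feature to $\mathcal S$.

Like the log odds ratio filter, RRF is invariant under increasing transformations and uses only bivariate statistics. It has two implementations.

The *anchored version* takes $D=d-1$ and names $\mathcal C_t=\{j_t\}\cup\mathcal P_t$. Stage $t$ carries out Step 4 of round $t-1$ and Steps 1–3 of round $t$.

The *pairwise version* takes $D=\lceil\sqrt p\rceil$ and uses two stages per round. For Step 1 it examines the pairs that meet $\mathcal S$. For Step 4 it examines the pairs within $\mathcal S\cup\{j_t\}\cup\mathcal P_t$.

## 4. Theory

### 4.1. Regularity conditions

Fix known parameters $s,\lambda,b,\rho$. We consider all models (2.1) that satisfy (C1) and (C2), for parameters in the range (C3).

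(C1) $\lambda_{\min}(\boldsymbol\Sigma)\ge\lambda$.

(C2) $|\mathcal A|\le s$, and $b\le|\beta_j|\le\rho b$ for $j\in\mathcal A$.

(C3) $s\ge2$ is an integer, $0<\lambda\le1/2$, $\rho\ge1$ and $0<b\le1/(s\rho)$.

No condition is placed on marginal correlations or on the largest eigenvalue. The upper bound on $b$ is used to fit the chain model into the normalization $\operatorname{Var}(Y)=1$. Throughout,

$$
\eta=\frac{\lambda b}{3},\qquad k=\frac4{\eta^2}=\frac{36}{(\lambda b)^2},\qquad
T(L)=\min\Big\{\frac s\lambda,\ sL,\ \Big(\frac{sL^2J^2}{\lambda}\Big)^{1/3}\Big\},
$$

where $J=1+\log\rho$. The letters $C$ and $c$ denote positive absolute constants.

Let $R_{\rm anc}(d)$ be the least number of stages with which some anchored procedure of width $d$ reports a superset of $\mathcal A$, with probability at least $1/2$, in every model satisfying (C1) and (C2). Define $R_{\rm pair}(N)$ in the same way for pairwise procedures of budget $N$.

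### 4.2. Optimal number of stages for anchored screening

**Theorem 1.** *Assume (C3), $d\ge(12k)^3+1$ and $p\ge d^4$. Let $L=\log p/\log d$. Then*

$$
\frac{T(L)}{144}\le R_{\rm anc}(d)\le C\,T(L).
$$

*An anchored procedure with fewer than $T(L)/144$ stages succeeds with probability at most $1/d$ in some model satisfying (C1) and (C2).*

The cube-root term is the smallest of the three when $LJ\le s/\lambda$ and $J^2\le\lambda s^2L$. The width enters only through $\log d$, so squaring it changes the optimal number of stages by at most a constant factor. Since the upper bound uses only correlations, no other index or ensemble improves the worst-case order on this class.

### 4.3. Optimal number of stages for pairwise screening

**Theorem 2.** *Assume (C3), $p\ge(12k)^6$ and $kp\le N\le p^2/(8s^3)$. Then*

$$
\frac{T(1)}{144}\le R_{\rm pair}(N)\le C\,T(1),\qquad T(1)=\min\big\{s,\ (sJ^2/\lambda)^{1/3}\big\}.
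$$

The answer depends on neither $p$ nor $N$. A budget close to linear in $p$ is as good as one close to quadratic, although the lower bound allows the procedure to retain a third of all features. The dependence on $L$ in Theorem 1 is therefore the price of spending the whole budget on comparisons with anchors.

### 4.4. Sure screening property in finite samples

**Theorem 3.** *Assume (C1)–(C3), and let the data be $n\ge2$ independent observations. Run the anchored version of RRF under the assumptions of Theorem 1, or the pairwise version under those of Theorem 2. With probability at least*

$$
1-e^{-\sqrt D/4}-p(p+1)\exp(-cn\lambda^8b^6),
$$

*the filter reports a set $\mathcal S\supset\mathcal A$ with $|\mathcal S|\le k$. On the same event it respects its width or budget, and it uses at most $CT(L)$ or $CT(1)$ stages, respectively.*

The lower bounds above concern population versions of procedures. For procedures that rank features by a sample score, the obstruction persists at every sample size.

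A *ranking procedure of width $d$* selects in each stage a prescribed number, at most $d$, of the remaining features with the highest scores. The score of feature $j$ in stage $t$ is a function $\phi_t$ of the data on $Y$, on the previously selected features in their order of selection, and on $X_j$. Ties are broken by independent uniform labels attached to the features. This class contains SVS-I, SVS-II and their iterates, with any sample index.

**Proposition 2.** *Consider a chain model with $\ell=1$, $mb\rho\le1$ and $s=Mm<p$. For every $n$, a ranking procedure of width $d$ with $R<M$ stages selects a feature of $\mathcal A_M$ with probability at most $sR^2d/(p-s)$.*

## 5. Examples

**Example 1.** Given $R$, take the chain model with $\ell=1$, $\rho=1$, $M=R+1$, $m=2M^2$ and $b=1/(Mm)$. It has $s=2(R+1)^3$ equal coefficients, and $\lambda_{\min}(\boldsymbol\Sigma)\ge1/2$ by Proposition 1. If $d=o(p)$, every $R$-stage ranking procedure misses all of $\mathcal A_M$ with probability tending to one.

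In particular, 54 active features suffice to defeat SVS-I and SVS-II for every index and every sample size. This is consistent with Theorem 2 of [18]. That theorem concerns features that are related, given $Y$, to the marginally relevant ones, and such features need not exhaust $\mathcal A$.

**Example 2.** Let $\lambda=1/2$, $\rho=1$, $b=1/s$, $s\asymp n^{\kappa}$ and $\log p\asymp n^{\nu}$, where $\kappa,\nu>0$ and $6\kappa+\nu<1$. Take the conventional width $d=\lceil n/\log n\rceil$ and the corresponding budget $N=pd$. Theorems 1–3 apply for large $n$ and give the following orders.

| Procedure | Optimal number of stages |
|---|---|
| Anchored, $\nu\le\kappa$ | $n^{(\kappa+2\nu)/3}(\log n)^{-2/3}$ |
| Anchored, $\nu>\kappa$ | $n^{\kappa}$ |
| Pairwise | $n^{\kappa/3}$ |

When $\nu>\kappa$, selecting $n/\log n$ anchors per stage still requires order $s$ stages. Choosing the pairs freely reduces this to $s^{1/3}$.

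## 6. Discussions

On the class studied here, the worst-case limit of sufficient screening is set by which pairs are compared and how many times that choice is revised. The choice of dependence measure does not affect its order. Better measures can still improve statistical efficiency, and can detect forms of dependence that Gaussian copula models lack.

The lower bounds do not cover methods that use the raw data in other ways, such as a lasso fitted to all features. In finite samples we prove a lower bound only for ranking procedures. We have not optimized the constants or the powers of $\lambda b$ in the width and the sample size, and we make no claim about performance at small $n$. It remains open how the number of stages behaves for smaller widths, and whether the cube-root upper bound extends to nonparametric regression.

## Appendix

### A.1. Proof of Proposition 1

Since $1\le q^{i-M}\le\rho$, the coefficients lie in $[b,\rho b]$. By (2.3), $\operatorname{Var}(\boldsymbol\beta^{\mathsf T}\mathbf X)\le1/4$, so the noise can be scaled to give $\operatorname{Var}(Y)=1$. Also $\sigma_i^2\ge1/2$, because $\operatorname{Var}\{(\xi_i-q\xi_{i+1})/2\}\le1/2$.

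For $\mathbf u\in\mathbb R^p$, let $x_i$ be the sum of its entries over $\mathcal A_i$, and let $y_{i,h}$ be the sum over $B_{i,h}\setminus B_{i,h+1}$. Put $x_0=0$, $z_i=x_i-qx_{i-1}$ and

$$
W=\sum_{j\notin\mathcal A}u_j^2+\sum_i\sum_{j\in\mathcal A_i}(u_j-x_i/m)^2 .
$$

Then $\|\mathbf u\|_2^2=W+\|\mathbf x\|_2^2/m$. Collecting the independent terms in (2.2) gives

$$
\operatorname{Var}(\mathbf u^{\mathsf T}\mathbf X)\ge\frac W2+\frac14\sum_{i=1}^M\Big[\Big(z_i+\sum_{h<\ell}y_{i,h}\Big)^2+\sum_{h<\ell}y_{i,h}^2\Big]\ge\frac W2+\frac{\|\mathbf z\|_2^2}{4\ell}.
$$

The last step is the Cauchy–Schwarz inequality with $\ell$ terms. Since $x_i=\sum_{h=0}^{i-1}q^hz_{i-h}$, the triangle inequality gives $\|\mathbf x\|_2\le G\|\mathbf z\|_2$. The eigenvalue bound follows.

Clearly $G\le M$, which is at most $2M/J$ if $\log\rho\le1$. If $\log\rho>1$, then $G\le(1-q)^{-1}\le1+M/\log\rho\le1+2M/J$. In both cases $G\le3\max(1,M/J)$. ∎

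### A.2. Lower bounds in Theorems 1 and 2

If $s/\lambda<72$, then $T/144<1$ and there is nothing to prove. Assume $s/\lambda\ge72$. All models below are observed without transformation.

**Lemma 1.** *Let $L\ge1$, and let $\ell_0\ge L/7$ be a positive integer. There are $M\ge1$, $m\ge2$ and $1\le\ell\le\ell_0$ with $Mm\le s$ and $T(L)/144\le M\ell\le s/\lambda$ such that every chain model with these parameters satisfies (C1) and (C2).*

*Proof.* Take

$$
\ell=\min\Big\{\ell_0,\Big\lfloor\frac{s}{72\lambda}\Big\rfloor\Big\},\qquad
M=\Big\lfloor\min\Big\{\frac s2,\frac s{72\lambda\ell},\Big(\frac{sJ^2}{72\lambda\ell}\Big)^{1/3}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\frac sM\Big\rfloor .
$$

Then $M\ge1$, $m\ge2$, $M\ell\le s/\lambda$ and

$$
m\ge\frac s{2M}\ge36\lambda\ell\max(1,M^2/J^2)\ge4\lambda\ell G^2.
$$

Also $mb\rho\le1$ by (C3), so Proposition 1 gives (C1) and (C2).

If $\ell<\ell_0$, then $M\ell\ge\ell\ge s/(144\lambda)$. If $\ell=\ell_0$, then

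$$
M\ell\ge\frac12\min\Big\{\frac{sL}{14},\frac s{72\lambda},\Big(\frac{sL^2J^2}{72\cdot49\,\lambda}\Big)^{1/3}\Big\}\ge\frac{T(L)}{144}.\qquad∎
$$

We record the covariances, with $\mathcal A_0=B_{M+1,1}=\emptyset$. By (2.3), $\operatorname{Cov}(Y,X_j)$ is a fixed multiple of $1\{j\in B_{1,1}\}$. Let $j'\ne j$. For $j\in B_{i,h}\setminus B_{i,h+1}$ with $h<\ell$,

$$
4\Sigma_{jj'}=1\{j'\in B_{i,1}\}+1\{j'\in B_{i,h}\setminus B_{i,h+1}\}-q1\{j'\in\mathcal A_{i-1}\}.\tag{A.1}
$$

For $j\in\mathcal A_i$,

$$
4\Sigma_{jj'}=1\{j'\in B_{i,1}\}+c_i1\{j'\in\mathcal A_i\}-q1\{j'\in\mathcal A_{i-1}\}-q1\{j'\in B_{i+1,1}\},\tag{A.2}
$$

where $c_i=q^21\{i<M\}-4\sigma_i^2/m$. A feature outside all blocks is independent of everything else. Since the laws are Gaussian, a procedure learns nothing beyond the relevant covariances.

**Anchored procedures.** Apply Lemma 1 with $\ell_0=\lfloor(L-1)/3\rfloor$. Since $L\ge4$, we have $\ell_0\ge1$ and $L<3\ell_0+4\le7\ell_0$. By (C3), $s/\lambda\le k\le d$, so $Mmd^{3\ell}\le d^L=p$.

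Fix disjoint sets $B_{1,0},\dots,B_{M,0}$ of size $md^{3\ell}$. Independently for each $i$, and successively for $h=1,\dots,\ell$, let $B_{i,h}$ be a uniformly random subset of $B_{i,h-1}$ containing a fraction $d^{-3}$ of it. List the random sets in lexicographic order as $B^{(1)},\dots,B^{(M\ell)}$. The *depth* of a feature is the largest $u$ such that it belongs to $B^{(u)}$, and is zero if there is none. The following facts hold.

(i) The covariances with $Y$ are determined by $B^{(1)}$.

(ii) If $j$ has depth $u<M\ell$, column $j$ of $\boldsymbol\Sigma$ is determined by $j$, $u$ and $B^{(1)},\dots,B^{(u+1)}$.

(iii) Given $B^{(1)},\dots,B^{(t)}$, any fixed feature has depth greater than $t$ with probability at most $d^{-3}$.

Fact (ii) follows from (A.1) and (A.2). For (iii), a feature of depth greater than $t$ must lie in the first unrevealed subset of its own set $B_{i,0}$.

Take a procedure with $R<M\ell$ stages and fix its random seed. Define a simulated run as follows. An anchor $j$ named in stage $t$ is treated as having depth equal to the largest $u\le t$ with $j\in B^{(u)}$, or zero if there is none. Its column is then supplied by (ii). If the answers become inconsistent with every model, the simulation names no further anchors.

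By induction, the anchors named in stage $t$ of the simulation are functions of $B^{(1)},\dots,B^{(t)}$. By (iii), the probability that, for some $t\le R$, an anchor named in stage $t$ has depth greater than $t$ is at most $Rd\cdot d^{-3}\le1/d$.

Outside this event every simulated answer is correct, so the true run coincides with the simulation. All its anchors then have depth at most $R$, while the features of $\mathcal A_M$ have depth $M\ell$. After averaging over the seed, we find a fixed model in which the success probability is at most $1/d$. ∎

**Pairwise procedures.** Apply Lemma 1 with $L=\ell_0=1$. Let $\mathcal A_1,\dots,\mathcal A_M$ be uniformly random disjoint sets of size $m$. Take a procedure with $R<M$ stages and fix its seed.

Simulate it by answering stage 1 correctly. In stage $t\ge2$, give the correct covariance for pairs that meet $\mathcal A_1\cup\dots\cup\mathcal A_{t-1}$, and zero for the others. If the answers become inconsistent with every model, stop and report the empty set. By (A.2) and induction, the queries in stage $t$ depend only on $\mathcal A_1,\dots,\mathcal A_{t-1}$, and the answers only on $\mathcal A_1,\dots,\mathcal A_t$.

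An answer in stage $t$ can be wrong only if both features lie in $\mathcal A_t\cup\dots\cup\mathcal A_M$. This has conditional probability at most $(s/p)^2$. Hence the true and simulated runs differ with probability at most $RNs^2/p^2\le1/8$.

The simulated output depends only on $\mathcal A_1,\dots,\mathcal A_{M-1}$. Given these sets, $\mathcal A_M$ is a uniform $m$-subset of at least $p-s\ge2p/3$ features. A list of size at most $p/3$ contains it with probability at most $2^{-m}\le1/4$. The average success probability is therefore at most $3/8<1/2$. ∎

### A.3. Proof of Proposition 2

If a feature of $\mathcal A_M$ is selected, there is a first stage $u\le R$ in which some $j\in\mathcal A_{u+1}\cup\dots\cup\mathcal A_M$ is selected. Fix $u$ and $j$, and run the procedure on only the features in

$$
\mathcal A^c\cup\mathcal A_1\cup\dots\cup\mathcal A_{u-1}\cup\{j\}.
$$

On the event just described, every feature selected before stage $u$ belongs to this set. Deleting unselected features does not change the other scores. So the restricted run makes the same choices before stage $u$, and it selects $j$ in stage $u$.

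The variables $Y,\mathbf X_{\mathcal A_1},\dots,\mathbf X_{\mathcal A_{u-1}}$ involve only $\xi_1,\dots,\xi_u$ and their own noise terms, none of which appears in $X_j$. In the restricted problem, $X_j$ is therefore exchangeable with the $p-s$ inactive features. It is selected within $u$ stages with probability at most $ud/(p-s)$. Summing over $u\le R$ and at most $s$ values of $j$ proves the claim. ∎

### A.4. Analysis of the filter

Throughout this subsection, (C1)–(C3) hold and $D\ge(12k)^3$. We regard $\widehat{\boldsymbol\Gamma}$ as a fixed symmetric matrix whose entries are within

$$
\delta=\frac{\lambda\eta}{16k}=\frac{\lambda^4b^3}{1728}
$$

of those of $\boldsymbol\Gamma$. The only randomness is then in the pools.

**Lemma 2.** *If $|\mathcal S|\le k$, then $\widehat{\boldsymbol\Gamma}_{\mathcal S\mathcal S}$ is invertible and $|\hat r_j(\mathcal S)-r_j(\mathcal S)|\le\eta/2$ for all $j$.*

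*Proof.* Put $\boldsymbol\Delta=\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma$. We have $\lambda_{\min}(\widehat{\boldsymbol\Gamma}_{\mathcal S\mathcal S})\ge\lambda-k\delta\ge\lambda/2$.

Let $\mathbf u,\mathbf v\in\mathbb R^{p+1}$ be the coefficient vectors of $X_j-\Pi_{\mathcal S}X_j$ and $Y-\Pi_{\mathcal S}Y$. Each projection has variance at most one, so its coefficients have Euclidean norm at most $\lambda^{-1/2}$. Thus $\|\mathbf u\|_1,\|\mathbf v\|_1\le2\sqrt{k/\lambda}$. Moreover $\boldsymbol\Gamma_{\mathcal S\cdot}\mathbf u=\boldsymbol\Gamma_{\mathcal S\cdot}\mathbf v=\mathbf 0$ and $\mathbf u^{\mathsf T}\boldsymbol\Gamma\mathbf v=r_j(\mathcal S)$.

The matrix $\widehat{\boldsymbol\Gamma}-\widehat{\boldsymbol\Gamma}_{\cdot\mathcal S}\widehat{\boldsymbol\Gamma}_{\mathcal S\mathcal S}^{-1}\widehat{\boldsymbol\Gamma}_{\mathcal S\cdot}$ annihilates vectors supported on $\mathcal S$. Evaluating its bilinear form at $(\mathbf u,\mathbf v)$ gives

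$$
\hat r_j(\mathcal S)-r_j(\mathcal S)=\mathbf u^{\mathsf T}\boldsymbol\Delta\mathbf v-(\boldsymbol\Delta_{\mathcal S\cdot}\mathbf u)^{\mathsf T}\widehat{\boldsymbol\Gamma}_{\mathcal S\mathcal S}^{-1}(\boldsymbol\Delta_{\mathcal S\cdot}\mathbf v).
$$

With $x=k\delta/\lambda=\eta/16$, the right side is at most $4x+8x^2\le\eta/2$ in absolute value. ∎

Let $Q(\mathcal S)$ be the variance of $\boldsymbol\beta^{\mathsf T}\mathbf X-\Pi_{\mathcal S}\boldsymbol\beta^{\mathsf T}\mathbf X$. This residual is orthogonal to $\mathbf X_{\mathcal S}$, has covariance $r_j(\mathcal S)$ with $X_j$, and has coefficient $\beta_j$ on each $j\notin\mathcal S$. Therefore

$$
Q(\mathcal S)=\sum_{j\notin\mathcal S}\beta_jr_j(\mathcal S),\qquad
Q(\mathcal S)\ge\lambda\sum_{j\notin\mathcal S}\beta_j^2,\qquad
Q(\mathcal S)-Q(\mathcal S\cup\{j\})\ge r_j(\mathcal S)^2.\tag{A.3}
$$

**Lemma 3.** *The filter always has $|\mathcal S|\le k$. With probability at least $1-e^{-\sqrt D/4}$, no feature is flagged in more than*

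$$
H=1+\frac{6\log(2p)}{\log D}
$$

*rounds.*

*Proof.* While $|\mathcal S|\le k$, Lemma 2 and (A.3) show that each addition lowers $Q$ by more than $\eta^2/4=1/k$. Since $Q(\emptyset)\le1$, the size never exceeds $k$. In particular, at most $k$ pools are drawn.

The next step is a sample compression argument [7]. Condition on everything before Step 3 of round $t$, and normalize the weights to sum to one. The next flagged set $\mathcal V_{t+1}$ contains no member of $\mathcal P_t$. It is determined by the at most $k$ draws that are added in Step 4.

Fix a set of at most $k$ positions among the $D$ draws, and condition on the draws in those positions. The flagged set that they would produce is now fixed. If its weight exceeds $D^{-1/2}$, the other draws all avoid it with probability at most $e^{-(D-k)/\sqrt D}$. Hence the weight of $\mathcal V_{t+1}$ exceeds $D^{-1/2}$ with probability at most

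$$
(D+1)^ke^{-(D-k)/\sqrt D}\le e^{-\sqrt D/2}.
$$

Here we used $k\le D^{1/3}/12$ and $\log(D+1)\le3D^{1/6}$. Over all rounds, the probability is at most $ke^{-\sqrt D/2}\le e^{-\sqrt D/4}$.

Outside this event, each execution of Step 2 multiplies the total weight by at most $1+D^{-1/3}$. The total thus stays below $p\exp(kD^{-1/3})\le2p$. A feature flagged in $a$ rounds has weight at least $D^{(a-1)/6}$, so $a\le H$. ∎

**Lemma 4.** *On the event in Lemma 3, the filter stops in the first round that begins with $\mathcal A\subset\mathcal S$. The number $t^*$ of earlier rounds is at most $2304\,T(H)$.*

*Proof.* Evaluate the following quantities at the start of round $t$:

$$
\mathcal U_t=\mathcal A\setminus\mathcal S,\quad Q_t=Q(\mathcal S),\quad\mu_t=\max_j|r_j(\mathcal S)|,\quad
a_t=\sum_{j\in\mathcal U_t}|\beta_j|,\quad v_t=\sum_{j\in\mathcal U_t\cap\mathcal V_t}|\beta_j|.
$$

If $\mathcal U_t=\emptyset$, all residual covariances vanish and the filter stops by Lemma 2.

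*Step 1: one round.* Suppose $\mathcal U_t\ne\emptyset$. Unflagged features have $|r_j|\le3\eta/2=\lambda b/2$. By (A.3) and (C2),

$$
\lambda ba_t\le Q_t\le\tfrac12\lambda ba_t+\mu_tv_t,\qquad\text{so}\qquad 0<Q_t\le2\mu_tv_t .
$$

In particular, an active feature is flagged and the filter continues. Each active feature is flagged at most $H$ times, so

$$
t^*\le sH.\tag{A.4}
$$

Since $|\hat r_{j_t}|>\eta$, Lemma 2 gives $\mu_t\le\frac32|\hat r_{j_t}|\le3|r_{j_t}|$. By (A.3),

$$
Q_t-Q_{t+1}\ge\frac{\mu_t^2}{9}\ge\frac{Q_t^2}{36v_t^2}.
$$

For $t<t^*$, dividing by $Q_tQ_{t+1}\le Q_t^2$ yields $Q_{t+1}^{-1}-Q_t^{-1}\ge1/(36v_t^2)$.

*Step 2: a run of rounds.* Let $t<t+g\le t^*$. For $u\ge t$ we have $\mathcal U_u\subset\mathcal U_t$. Hence $v_u\le a_t$, and the bound on flags gives

$$
\sum_{u=t}^{t+g-1}v_u\le Ha_t .
$$

By Jensen's inequality, $\sum v_u^{-2}\ge g^3/(\sum v_u)^2$. Summing the last inequality of Step 1 and using (A.3), we obtain

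$$
\lambda\sum_{j\in\mathcal U_{t+g}}\beta_j^2\le Q_{t+g}\le\frac{36a_t^2}{\max\{g,\ g^3/H^2\}}.\tag{A.5}
$$

*Step 3: phases.* For $i\ge0$, put $\alpha_i=2^{-i}s\rho b$. Let phase $i$ consist of the rounds $t\le t^*$ with $\alpha_i/2<a_t\le\alpha_i$. The phases are intervals, possibly empty, and they cover all these rounds. Let $n_i$ be the number of active features added to $\mathcal S$ during phase $i$. Then

$$
\sum_in_i\le s,\qquad n_i\le\alpha_i/b=2^{-i}s\rho.\tag{A.6}
$$

Suppose phase $i$ is nonempty, with first round $t$ and last round $t+g$. We have $a_{t+g}>\alpha_i/2$. The first round after phases $i$ and $i+1$ starts with $a\le\alpha_i/4$. Therefore some nonempty set of at most $n_i+n_{i+1}$ features of $\mathcal U_{t+g}$ has $\sum|\beta_j|>\alpha_i/4$. By the Cauchy–Schwarz inequality,

$$
\sum_{j\in\mathcal U_{t+g}}\beta_j^2\ge\frac{\alpha_i^2}{16(n_i+n_{i+1})}.
$$

Together with (A.5), this gives

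$$
\max\{g,g^3/H^2\}\le x_i:=\frac{576(n_i+n_{i+1})}{\lambda},
$$

which also holds when $g=0$. Since $x_i\ge1$, the phase has at most $2\min\{x_i,(H^2x_i)^{1/3}\}$ rounds. Summing the first bound gives

$$
t^*\le2304\,s/\lambda.\tag{A.7}
$$

For the second bound, let $I=\lceil\log_2\rho\rceil\le3J/2$. Apply Hölder's inequality for $i<I$ and the geometric bound in (A.6) for $i\ge I$:

$$
\sum_in_i^{1/3}\le s^{1/3}I^{2/3}+\frac{s^{1/3}}{1-2^{-1/3}}\le7s^{1/3}J^{2/3}.
$$

It follows that

$$
t^*\le4\Big(\frac{576H^2}{\lambda}\Big)^{1/3}\sum_in_i^{1/3}\le240\Big(\frac{sH^2J^2}{\lambda}\Big)^{1/3}.\tag{A.8}
$$

The bounds (A.4), (A.7) and (A.8) prove the lemma. ∎

### A.5. Upper bounds in Theorems 1 and 2, and proof of Theorem 3

In both versions of the filter, $D\ge(12k)^3$. Note that $T(aL)\le aT(L)$ for $a\ge1$, and that $T(L)\ge1$ for $L\ge1$. Work on the event in Lemma 3.

The anchored version has $H\le13L$ and uses $t^*+1\le CT(L)$ stages. Its output consists of anchors.

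The pairwise version has $H\le16$ and uses at most $2t^*+1\le CT(1)$ stages. Step 1 examines at most $kp$ pairs. Step 4 examines at most $(k+D)^2/2\le8p\le kp$ pairs. The output has size at most $k\le p/3$.

The population laws determine the required entries of $\boldsymbol\Gamma$. Taking $\widehat{\boldsymbol\Gamma}=\boldsymbol\Gamma$, and halting the filter at the stage bounds above, proves the upper bounds in Theorems 1 and 2.

For Theorem 3, recall that a bivariate normal correlation equals $\sin(\pi\tau/2)$, where $\tau$ is the population Kendall's tau [12], and that $\tau$ is unchanged by strictly increasing transformations. The estimator $\hat\tau$ is a U-statistic of order two with kernel in $[-1,1]$. Hoeffding's inequality [8] states that

$$
\Pr(|\hat\tau-\tau|>x)\le2\exp(-\lfloor n/2\rfloor x^2/2).
$$

Take $x=2\delta/\pi$ and a union bound over the $p(p+1)/2$ pairs. All entries of $\widehat{\boldsymbol\Gamma}$ are then within $\delta$ of those of $\boldsymbol\Gamma$, except with probability at most

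$$
p(p+1)\exp\big(-2\lfloor n/2\rfloor\delta^2/\pi^2\big)\le p(p+1)\exp(-cn\lambda^8b^6).
$$

Conditioning on the data and applying Lemmas 2–4 completes the proof. ∎
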